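\documentclass[a4paper]{jpconf}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Attainable recalling processes in the overlap flow of quantum Hopfield networks far from saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inoue derived a deterministic flow for the overlaps of an infinite Hopfield network with finitely many random patterns, at temperature $T$ and in a transverse field $\Gamma$. In his two-pattern example, thermal and quantum noise shrink a limit cycle in much the same way. In this paper we determine, up to an arbitrarily small error, which noise-dependent laws $\dot x=-x+G_{T,\Gamma}(x)$ this flow can produce for $d$ observed overlaps. We allow finitely many auxiliary patterns and asymmetric Hebbian connections of any size. We keep $T+\Gamma$ bounded away from zero and take $G$ uniformly continuous. Such a law is approximated by one connection matrix, at all these noise levels at once, if and only if $G$ is odd in $x$, takes values in the polytope of possible overlaps, and vanishes at infinite noise. After a transient, the approximation holds from every initial state. It follows that recalling a cycle forwards, recalling it backwards, holding a cue and forgetting it can be assigned freely to finitely many disjoint compact sets of non-zero noise levels. We also prove that the overlap along Inoue's cycle is at most $(1-e^{-\tau})/(1+e^{-2\tau})$ if each step takes time at most $\tau$, and that this bound is sharp. Finally, we give a $2\times2$ matrix for which the stored patterns start an oscillation under suitable quantum noise, but relax to fixed points under purely thermal noise of any strength.
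\end{abstract}

\section{Introduction}

In the statistical mechanics of the Hopfield model \cite{Hopfield,AGS}, the unreliability of a neuron is represented by a temperature $T$. Ma and Gong \cite{Ma} and Nishimori and Nonomura \cite{NN} introduced a second source of noise, a transverse field $\Gamma$. The latter authors found, in the replica-symmetric and static approximations, that the phase diagram at $T=0$ is very close to the classical one with $\Gamma$ in place of $T$. They concluded that the two noises have almost the same macroscopic effects.

The dynamics is simplest when the number of patterns stays finite as the number of neurons grows. Coolen and Ruijgrok \cite{CR} obtained closed equations for the overlaps in this regime, allowing asymmetric connections. Inoue \cite{Inoue} extended these equations to $\Gamma>0$ by way of the quantum Monte Carlo method. He applied them to a network which runs through the cycle
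\begin{equation}
\xi^1\to\xi^2\to-\xi^1\to-\xi^2\to\xi^1\to\cdots ,
\label{eq:cycle}
\end{equation}
and observed numerically that either noise contracts the cycle towards the origin.

More examples have been found since. At $\Gamma=0$, Xue {\it et al} \cite{Xue} analysed the bifurcations of two-pattern cycles, and Aguilera and De Martino \cite{Aguilera} found chaos with four patterns by a numerical search. Quantum effects unlike those of heat are known in other models. Coherent driving produces limit cycles in a Lindblad version of the network \cite{Rotondo}, and quantum fluctuations can stabilize the patterns of a vector network \cite{Barney}.

There are also general approximation theorems for recurrent networks. Funahashi and Nakamura \cite{FN} and Vakulenko \cite{Vakulenko} realize prescribed dynamics by choosing the weights of individual graded neurons. Beiran {\it et al} \cite{Beiran} do so in low-rank networks by choosing the distribution of the patterns and adding a constant input. These theorems concern one fixed input-output function, that is, one noise level. In Inoue's setting the patterns are unbiased and independent and there is no external input. Moreover, a comparison of the two noises requires the same connections to be used at every $(T,\Gamma)$.

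Here we ask how far Inoue's example can be extended within his flow, and how much of the similarity between the two noises is general. We observe $d$ overlaps and allow finitely many further patterns. For $T+\Gamma$ bounded away from zero, we show that only three elementary constraints restrict the uniformly continuous laws which the observed overlaps can follow approximately (Theorem \ref{th:main}). Subject to them, the whole vector field can be prescribed as a function of $(T,\Gamma)$. The proof uses the auxiliary patterns to measure $T$ and $\Gamma$ while the recall is going on. It gives no useful bound on their number or on the size of the connections.

Section 2 defines the flow and the three constraints. In section 3 we build computing elements from auxiliary patterns, and in section 4 we assemble them to prove the general result. Section 5 returns to the cycle (\ref{eq:cycle}). It contains a sharp bound on the overlap at a given speed, the construction of prescribed phase diagrams, and an example separating the two noises without auxiliary patterns. We summarize in section 6.

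\section{The model}

\subsection{The overlap flow}

Let $p$ patterns with independent unbiased entries $\xi_i^\mu=\pm1$ be embedded through $J_{ij}=N^{-1}\sum_{\mu,\nu}\xi_i^\mu A_{\mu\nu}\xi_j^\nu$, where $A$ is a real $p\times p$ matrix. We write
\[
\theta=(T,\Gamma)\in Q=[0,\infty)^2\setminus\{0\},\qquad \rho=T+\Gamma .
\]
The flow of \cite{Inoue} for the vector $m\in\RR^p$ of overlaps is
\begin{equation}
\dot m=-m+F_\theta(Am),\qquad F_\theta(u)=\EE[\xi f_\theta(\xi\cdot u)],
\label{eq:flow}
\end{equation}
where $\xi$ is uniform on $\{\pm1\}^p$ and
\[
f_\theta(h)=\frac hE\tanh\frac ET,\qquad E=\sqrt{h^2+\Gamma^2}.
\]
This means $\tanh(h/T)$ at $\Gamma=0$ and $h/E$ at $T=0$. We use the symbol $F_\theta$ in every dimension. Norms are Euclidean for vectors and operator norms for matrices.

All our theorems are statements about (\ref{eq:flow}). Inoue obtained it from single-spin updates under a closure assumption and the static approximation, and we do not claim that it is exact for those updates. For $T,\Gamma>0$ it is exact for heat-bath updates of whole world lines, of the kind used in \cite{KRSZ}. Indeed, take $M$ Trotter slices with overlaps $m(k)$. Let neuron $i$ redraw its world line at unit rate with the weight
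\[
\exp\sum_{k=1}^M\Bigl[\frac{\xi_i\cdot Am(k)}{MT}\,\sigma(k)+\frac12\log\coth\Bigl(\frac{\Gamma}{MT}\Bigr)\sigma(k)\sigma(k+1)\Bigr].
\]
As $N\to\infty$, the law of large numbers for density-dependent Markov chains \cite{Kurtz} gives $\dot m(k)=-m(k)+\EE[\xi\langle\sigma(k)\rangle]$ on bounded time intervals. By uniqueness, overlaps which start independent of $k$ remain so. The Suzuki--Trotter formula then gives (\ref{eq:flow}) as $M\to\infty$.

\subsection{Constraints on the recalling law}

The possible overlaps form the polytope
\[
Z_p=\bigl\{\EE[\xi s(\xi)]\;:\;s:\{\pm1\}^p\to[-1,1]\bigr\}.
\]
It is convex and symmetric, its support function is $\EE|\xi\cdot u|$, and it lies in the unit ball by Bessel's inequality. For example, $Z_2=\{|x_1|+|x_2|\le1\}$. Since $F_\theta$ takes values in $Z_p$, solutions starting in $Z_p$ stay there. We consider only such solutions.

Fix $d\ge1$ and let $x=(m_1,\dots,m_d)$ be the {\it observed} overlaps. The other patterns are called {\it auxiliary}. The projection of $Z_p$ onto the first $d$ coordinates is $Z_d$, so
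\begin{equation}
x\in Z_d,\qquad \dot x+x\in Z_d,\qquad |\dot x|\le2 .
\label{eq:inclusion}
\end{equation}
A {\it cue} is an initial state in $Z_d\times\{0\}\subset Z_p$.

Fix $\eta>0$, put $\Theta=\{\theta\in Q:\rho\ge\eta\}$, and let $G:\Theta\times Z_d\to\RR^d$ be uniformly continuous. We call $G$ {\it attainable} if for every $\eps>0$ there are $p\ge d$ and a $p\times p$ matrix $A$ such that
\begin{equation}
|\dot x(t)+x(t)-G_\theta(x(t))|\le\eps
\label{eq:attain}
\end{equation}
for all $\theta\in\Theta$, all cues and all $t\ge\eps$. The matrix may not depend on $\theta$.

An attainable law has the following three properties.
\begin{itemize}
\item[(C1)] $G_\theta(x)\in Z_d$.
\item[(C2)] $G_\theta(-x)=-G_\theta(x)$.
\item[(C3)] $\max_{x\in Z_d}|G_\theta(x)|\to0$ as $\rho\to\infty$.
\end{itemize}
To see this, consider the vector $\dot x(\eps)+x(\eps)$. It lies in $Z_d$, it is odd in $x(0)$, and for fixed $A$ it tends to zero uniformly as $\rho\to\infty$. Since $|x(\eps)-x(0)|\le2\eps$, its distance from $G_\theta(x(0))$ tends to zero with $\eps$, uniformly in $\theta$ and $x(0)$. Property (C3) is the collapse at infinite noise noted in \cite{Inoue}.

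\section{Computing with auxiliary patterns}

For $\lambda>0$ we have
\begin{equation}
f_{\lambda\theta}(\lambda h)=f_\theta(h).
\label{eq:scaling}
\end{equation}
Thus the flow is unchanged when $A$ and $\theta$ are multiplied by the same number, and we take $\eta=1$ in sections 3 and 4.

Two familiar devices are used below. Powers are extracted from the Taylor series of an input-output function, as in \cite{Leshno}. Strong negative feedback produces fast followers and differentiators, as in control theory \cite{Khalil}. The difficulty here is that all patterns share the same neurons. The response of an auxiliary pattern therefore depends both on the unknown noise and on the fields which drive the recall.

\subsection{The response of a neuron}

\begin{lemma}\label{le:f}
All $h$-derivatives of $f_\theta(h)$ are jointly continuous on $Q\times\RR$. There are constants $C_k$ such that
\[
0<f_\theta'\le2/\rho,\qquad |f_\theta^{(k)}|\le C_k\,\rho^{1-k}f_\theta'\quad(k\ge1).
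\]
\end{lemma}

\begin{proof}
For $T>0$, the function $E^{-1}\tanh(E/T)$ is analytic in $(E^2,T)$. For $\Gamma>0$, the function $E$ is smooth and positive, and $\tanh(E/T)\to1$ with all $E$-derivatives, locally uniformly, as $T\to0$. This proves continuity. Next,
\[
f_\theta'=\frac{\Gamma^2}{E^2}\,\frac{\tanh(E/T)}{E}+\frac{h^2}{E^2}\,\frac{1}{T\cosh^2(E/T)} .
\]
Since $s/\cosh^2s\le\tanh s$ for $s\ge0$, we get $0<f'_\theta\le E^{-1}\tanh(E/T)\le1/\max(T,\Gamma)\le2/\rho$.

By (\ref{eq:scaling}) it suffices to prove the last bound for $\rho=1$. For $|h|\le1$ it follows from compactness. For $|h|\ge1$, write $f_\theta=E'\tanh(E/T)$. We have $|E'|\le1$, $E''=\Gamma^2E^{-3}$ and $|E^{(j)}|\le C\Gamma^2E^{-3}$ for $2\le j\le k+1$. Hence
\[
|f_\theta^{(k)}|\le C\Bigl(\frac{\Gamma^2}{E^3}+\frac{T^{-k}}{\cosh^2(E/T)}\Bigr),\qquad
f_\theta'\ge\frac12\Bigl(\frac{\Gamma^2}{E^3}+\frac{T^{-1}}{\cosh^2(E/T)}\Bigr),
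\]
where the second terms are absent at $T=0$. This suffices if $T\ge1/2$. Otherwise $\Gamma\ge1/2$, and $\cosh^{-2}s\le Cs^{-k-3}$ gives $T^{-k}\cosh^{-2}(E/T)\le C\Gamma^2E^{-3}$.
\end{proof}

In particular, the Jacobian $\EE[\xi\xi^{\sf T}f_\theta']$ of $F_\theta$ is positive definite, and $F_\theta$ is $(2/\rho)$-Lipschitz. We define
\[
\chi(\theta,u)=\EE f_\theta'(\xi\cdot u),\qquad
r_k(\theta,u)=\frac{\EE f_\theta^{(k)}(\xi\cdot u)}{\chi(\theta,u)},\qquad r=(r_3,r_5,r_7,\dots).
\]
Note that $r_1=1$. For $\rho\ge1$, Lemma \ref{le:f} gives $\chi\le2$, $|r_k|\le C_k$ and
\begin{equation}
e^{-C_2|s|}\le f_\theta'(h+s)/f_\theta'(h)\le e^{C_2|s|}.
\label{eq:harnack}
\end{equation}
It also gives $|\partial_{u_j}\log\chi|\le C_2$ and $|\partial_{u_j}r_k|\le C_{k+1}+C_kC_2$.

The next lemma shows that the ratios $r$ reveal the noise, whatever field is present.

\begin{lemma}\label{le:identify}
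For $\theta\in Q$ and $v\in\RR^d$ we have $r(\theta,v)\ne0$. If $r(\theta,v)=r(\theta',v')$, then $\theta=\theta'$ and $\chi(\theta,v)=\chi(\theta',v')$.
\end{lemma}

\begin{proof}
The function $\psi(s)=\EE f_\theta(s+\xi\cdot v)$ is odd and real analytic on $\RR$, and $\psi(+\infty)=1$. The Taylor series of $\psi/\chi$ at zero is $s+r_3s^3/3!+r_5s^5/5!+\cdots$. Thus $r\ne0$. Also, $r$ determines $\psi/\chi$ on $\RR$, and hence both $\chi$ and $\psi$.

For $T>0$, the partial fraction expansion of $\tanh$ gives
\[
f_\theta(h)=T\sum_{n\ge0}\Bigl(\frac1{h-i\nu_n}+\frac1{h+i\nu_n}\Bigr),\qquad
\nu_n=\sqrt{\Gamma^2+\pi^2T^2(n+\tfrac12)^2}.
\]
All residues are positive, so averaging over real shifts cancels no pole. Hence $\psi$ is meromorphic, and the imaginary parts of its poles are exactly the numbers $\pm\nu_n$. The first two of them determine $T$ and $\Gamma$.

For $T=0$, the function $\psi$ is analytic in the strip $|{\rm Im}\,s|<\Gamma$. It grows like $|s-s_0|^{-1/2}$ at each boundary point $s_0=i\Gamma-\xi\cdot v$. So it has no meromorphic continuation to the plane, and its widest strip of analyticity determines $\Gamma$.
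\end{proof}

\subsection{Units and circuits}

A {\it signal} is a linear form in $m$. To choose $A$ is to choose one signal as the field $u_j=(Am)_j$ of each pattern $j$.

For every odd $k=2n-1$ there are $a,c\in\RR^n$ such that, with $\zeta$ uniform on $\{\pm1\}^n$,
\begin{equation}
\EE[(\zeta\cdot c)(\zeta\cdot a)^l]=0\quad(0\le l<k),\qquad \EE[(\zeta\cdot c)(\zeta\cdot a)^k]=k!\,.
\label{eq:ac}
\end{equation}
For even $l$ the expectation vanishes by symmetry. For $l=2j-1$ it equals $c\cdot\nabla W_j(a)/(2j)$, where $W_j(a)=\EE(\zeta\cdot a)^{2j}$. The moments $W_1,\dots,W_n$ are related to the cumulants $\tanh^{(2j-1)}(0)\sum_ia_i^{2j}$ by a triangular polynomial map with unit diagonal. No odd derivative of $\tanh$ vanishes at zero. By the Vandermonde determinant, the $n$ gradients are therefore independent at $a=(1,2,\dots,n)$, and we can solve for $c$.

Fix a small $\delta>0$. A {\it unit} of order $k$, gain $\ell>0$ and input signal $z$ consists of $n+1$ new auxiliary patterns, which we label $0,\dots,n$ for the moment. Its output $y$ and its fields are
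\begin{equation}
y=\ell\delta^{-k}\Bigl(\sum_{j=1}^nc_jm_j-m_0\Bigr),\qquad u_0=\delta^ky,\qquad u_j=\delta a_jz\quad(1\le j\le n).
\label{eq:unit}
\end{equation}

\begin{lemma}\label{le:unit}
Let $S>0$, $S'=C_kS^k+1$ and $\rho\ge1$, and let $\delta$ be small enough in terms of $k$ and $S$. At any time when $|z|\le S$, the following hold, whatever the fields of the other patterns are. If $|y|\ge S'$, then $d|y|/dt\le-|y|$. If $|y|\le S'$, then
\[
\dot y=-y+\ell\chi(\theta,u)\bigl[r_k(\theta,u)z^k-y+O(\delta)\bigr],
\]
with a constant depending only on $k$ and $S$.
\end{lemma}

\begin{proof}
Write $F_j$ for the components of $F_\theta(u)$. Then $\dot y=-y+\ell\delta^{-k}(\sum_jc_jF_j-F_0)$. Let $H$ be the contribution to $\xi\cdot u$ of all patterns other than $1,\dots,n$. It is independent of their entries $\zeta$. Taylor's formula, (\ref{eq:ac}), Lemma \ref{le:f} and (\ref{eq:harnack}) give
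\begin{align*}
\sum_jc_jF_j&=\EE[(\zeta\cdot c)f_\theta(H+\delta z\,\zeta\cdot a)]
=\delta^kz^k\,\EE f_\theta^{(k)}(H)+O\bigl(\delta^{k+1}\EE f_\theta'(H)\bigr)\\
&=\delta^k\chi(\theta,u)\bigl[r_k(\theta,u)z^k+O(\delta)\bigr].
\end{align*}
Now let $H_0=\xi\cdot u-\xi_0u_0$ and $\psi(s)=\EE f_\theta(H_0+s)$. By symmetry, $\psi$ is odd, $F_0=\psi(u_0)$ and $\chi(\theta,u)=\psi'(u_0)$. Thus $F_0$ has the sign of $y$, and (\ref{eq:harnack}) gives
\[
\int_0^{|u_0|}e^{-C_2s}ds\le\frac{|F_0|}{\chi(\theta,u)}\le\int_0^{|u_0|}e^{C_2s}ds .
\]
If $|y|\ge S'$, then $|F_0|\ge\delta^k\chi\,(S'-O(\delta))\ge|\sum_jc_jF_j|$, which proves the first claim. If $|y|\le S'$, then $F_0=\delta^k\chi\,(y+O(\delta))$, which proves the second.
\end{proof}

A {\it circuit} is a finite list of units with a common $\delta$. The input of each unit is a linear combination of $x_1,\dots,x_d$ and earlier outputs, with coefficients independent of $\delta$. The vector $v=(u_1,\dots,u_d)$ of fields of the observed patterns consists of the last $d$ outputs. A circuit defines a matrix $A$.

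Since $|x|\le1$, we can apply the first claim of Lemma \ref{le:unit} along the list. For small $\delta$, every output is then bounded from some time $t_1$ on. We call these the {\it crude bounds}. The crude bound of an output depends only on the orders and input coefficients of the units up to it. It does not depend on $\delta$, $\theta$ or the gains. For a cue we may take $t_1=0$, because all outputs vanish initially. For a general initial state, $t_1$ can be chosen to depend only on the circuit, because $|m|\le1$.

For $t\ge t_1$ all auxiliary fields are $O(\delta)$. Therefore
\begin{align}
\dot y&=-y+\ell\chi\,[r_kz^k-y+O(\delta)]&&\text{for every unit},\label{eq:y}\\
\dot x&=-x+F_\theta(v)+O(\delta),\label{eq:x}\\
\dot m_j&=-m_j+O(\delta)&&\text{for every auxiliary pattern}.\label{eq:aux}
\end{align}
Here, and along solutions from now on, $\chi$ and $r$ are evaluated at $(\theta,v(t))$. The constants depend only on the orders and input coefficients.

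We shall repeatedly use the following estimate. Suppose that $\dot y=-y+\ell\chi(t)[b(t)-y+e(t)]$ for $t\ge s$, where $y,b,e$ may be vectors. Assume $\chi\ge\chi_*>0$, $|e|\le\kappa$ and $|b|+|\dot b|\le B$. Then
\begin{equation}
|y(t)-b(t)|\le\kappa+\frac B{\ell\chi_*}+|y(s)-b(s)|\,e^{-\ell\chi_*(t-s)} .
\label{eq:track}
\end{equation}
Indeed, $w=y-b$ obeys $\dot w=-(1+\ell\chi)w+\ell\chi e-b-\dot b$, so $d|w|/dt\le-\ell\chi\,(|w|-\kappa-B/(\ell\chi_*))$.

\subsection{Blocks of units}

By (\ref{eq:y}), a unit of large gain approximates the operation $z\mapsto r_kz^k$. For a vector $z\in\RR^n$, let $\omega(z,r)$ be the family of all monomials $r_kz^\alpha$ with $k\ge3$ odd and $|\alpha|=k-1$.

By polarization, a product of $k$ quantities is a linear combination of $k$-th powers of their linear combinations. Hence multiplication by $r_kz^\alpha$ can be composed from linear combinations and the operation above. Suppose that $z$ includes $x$ among its components, and let $P$ be a $d\times d$ matrix of polynomials in finitely many entries of $\omega$. There is then a finite list of units, which we call a {\it block}, and a vector of signals which equals $P(\omega(z,r))x$ when every unit performs its operation exactly. We call this vector the output of the block.

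\begin{lemma}\label{le:SW}
Let $g(z,\theta,\chi)$ be a continuous $d\times d$ matrix function on $\RR^n\times Q\times(0,\infty)$ which vanishes at $z=0$ and satisfies
\begin{equation}
g(\lambda z,|\lambda|\theta,\chi/|\lambda|)=g(z,\theta,\chi)\qquad(\lambda\ne0).
\label{eq:hom}
\end{equation}
Let $K\subset\Theta$ be compact and $S,R,\kappa>0$. Suppose that $\|g(z,\theta,\chi(\theta,v))\|\le B$ on $\mathcal K=\{|z|\le S,\ \theta\in K,\ |v|\le R\}$. Then there is a polynomial $P$ such that
\[
\|P(\omega(z,r(\theta,v)))-g(z,\theta,\chi(\theta,v))\|\le\kappa\quad\text{on }\mathcal K,
\]
and $\|P(\omega(z,r(\theta,v)))\|\le B+\kappa$ for all $|z|\le S$, all $\theta\in\Theta$ and all $v\in\RR^d$.
\end{lemma}

\begin{proof}
We first show that $\omega$ determines $g$. Suppose that $(z,\theta,v)$ and $(z',\theta',v')$ give the same $\omega$. Since $r,r'\ne0$, we have $z=0$ exactly when $z'=0$, and then both values of $g$ vanish. Otherwise $r_kz^{\otimes(k-1)}=r'_kz'^{\otimes(k-1)}\ne0$ for some $k$, so $z'=\lambda z$ with $\lambda\ne0$. By (\ref{eq:scaling}), for all odd $j\ge3$,
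\[
r'_j=|\lambda|^{1-j}r_j=r_j(|\lambda|\theta,|\lambda|v).
\]
Lemma \ref{le:identify} gives $\theta'=|\lambda|\theta$ and $\chi'=\chi/|\lambda|$. The two values of $g$ agree by (\ref{eq:hom}).

All values of $\omega$ with $|z|\le S$ and $\rho\ge1$ lie in a countable product $\Omega$ of compact intervals. Since $\mathcal K$ is compact, $g$ induces a continuous function on the closed set $\omega(\mathcal K)\subset\Omega$. Extend it to $\Omega$ by Tietze's theorem, and retract its values radially onto the ball of radius $B$. The Stone--Weierstrass theorem on $\Omega$ now gives $P$.
\end{proof}

\section{Derivation of the attainable flows}

We can now show that there are no constraints besides those of section 2.2.

\begin{theorem}\label{th:main}
Let $d\ge1$ and $\eta>0$. A uniformly continuous law $G:\Theta\times Z_d\to\RR^d$ is attainable if and only if it satisfies {\rm (C1)}, {\rm (C2)} and {\rm (C3)}.

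In that case, for each $\eps>0$ the matrix $A$ can be chosen with two further properties. There is a finite $t_0$ such that {\rm (\ref{eq:attain})} holds for all $\theta\in\Theta$, all $m(0)\in Z_p$ and all $t\ge t_0$. The vector of auxiliary overlaps has norm at most $\eps$ for $t\ge t_0$, and for all $t\ge0$ if $m(0)$ is a cue.
\end{theorem}

Necessity has been proved. For the rest of this section we assume (C1)--(C3) and fix $0<\eps\le1$.

\subsection{The target field}

On $\RR^d$, the map $F_\theta$ is the gradient of $\Phi(v)=\EE\int_0^{\xi\cdot v}f_\theta(h)\,dh$. This function has positive definite Hessian, and it equals $\EE|\xi\cdot v|+o(|v|)$ at infinity. For $w$ in the interior of $Z_d$, the function $\Phi(v)-w\cdot v$ therefore has a unique minimizer $F_\theta^{-1}(w)$. By the implicit function theorem, this minimizer is continuous in $(\theta,w)$. It is odd in $w$.

By (C2), (C3) and uniform continuity, $|G|\le\eps/4$ outside a compact subset of $\Theta\times(Z_d\setminus\{0\})$. Choose a continuous cutoff with values in $[0,1-\eps/4]$ which is even in $x$, equals $1-\eps/4$ on that subset, and has compact support in $\Theta\times(Z_d\setminus\{0\})$. Let $\widetilde G$ be its product with $G$. Then $|\widetilde G-G|\le\eps/4$, and $\widetilde G$ takes values in the interior of $Z_d$ by (C1).

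The matrix $F_\theta^{-1}(\widetilde G_\theta(x))\,x^{\sf T}/|x|^2$ is continuous, even in $x$ and compactly supported away from $x=0$. Extend it to $Q\times\RR^d$ with these properties, and mollify it in $x$. We obtain a continuous matrix $\MM(\theta,x)$ with compact support in $Q\times(\RR^d\setminus\{0\})$, even and smooth in $x$ with bounded derivative. Since $F_\theta$ is $2$-Lipschitz, a narrow mollifier ensures that
\begin{equation}
|F_\theta(U_\theta(x))-G_\theta(x)|\le\eps/2\quad\text{on }\Theta\times Z_d,\qquad U_\theta(x)=\MM(\theta,x)x .
\label{eq:target}
\end{equation}

Put $B=\max\|\MM\|$ and $R=B+1$. Choose $\rho_1\ge8R/\eps$ such that $\MM=0$ for $\rho\ge\rho_1$. Let $K=\{1\le\rho\le\rho_1\}$, and let $\chi_0>0$ be the minimum of $\chi$ over $\theta\in K$, $|v|\le R$. Our task is to make $v$ follow $U_\theta(x)$ for $\theta\in K$, and to keep $F_\theta(v)$ small for larger noise.

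\subsection{Measuring the strength of the noise}

Lemma \ref{le:SW} does not apply to $\MM$ directly. Because of (\ref{eq:hom}), it only yields functions which cannot distinguish $(\theta,x)$ from $(\lambda\theta,\lambda x)$. We recover the missing scale from the decay term $-x$ of the flow.

Let $\phi=|x|^2x/\rho^2$. If $\dot x=-x+F_\theta(v)$, then $\dot x+x=\chi D_1^*$ and $\dot\phi+\phi=\chi D_2^*$, where
\begin{equation}
D_1^*=\frac{F_\theta(v)}\chi,\qquad
D_2^*=\frac{|x|^2F_\theta(v)+2(x\cdot F_\theta(v))x-2|x|^2x}{\rho^2\chi}.
\label{eq:Dstar}
\end{equation}
For $z=(x,D_1,D_2)\in\RR^{3d}$ with $x\ne0$, define
\[
\Lambda(z,\theta,\chi)=\frac{\chi}{2|x|^2}\Bigl(3\,x\cdot D_1-\frac{\rho^2}{|x|^2}\,x\cdot D_2\Bigr).
\]
Substitution shows that $\Lambda=1$ when $D_1=D_1^*$ and $D_2=D_2^*$. Under the rescaling in (\ref{eq:hom}), $\Lambda$ is divided by $|\lambda|$. We set
\[
g(z,\theta,\chi)=\MM(\Lambda\theta,\Lambda x)\quad\text{if }x\ne0\text{ and }\Lambda>0,\qquad g=0\quad\text{otherwise}.
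\]
This function satisfies (\ref{eq:hom}), since $\MM$ is even in $x$. It is continuous, because $\Lambda\rho$ and $|x|/\rho$ are bounded below by positive constants wherever $g\ne0$. Moreover $\|g\|\le B$, and
\begin{equation}
g(x,D_1^*,D_2^*,\theta,\chi)=\MM(\theta,x).
\label{eq:gM}
\end{equation}

\subsection{The circuit}

The circuit has four stages.
\begin{enumerate}
\item A block for a polynomial $P_1$, with input $x$ and all gains equal to $L$. Its output is $\widetilde\phi$.
\item $2d$ units of order one and gain $\ell_1$, with inputs $x,\widetilde\phi$ and outputs $\bar x,\bar\phi$. We put $D_1=\ell_1(x-\bar x)$ and $D_2=\ell_1(\widetilde\phi-\bar\phi)$.
\item A block for a polynomial $P_2$, with input $z=(x,D_1,D_2)$ and all gains equal to $L$. Its output is $\widetilde U$.
\item $d$ units of order one and gain $\ell_0$, with input $\widetilde U$ and output $v$.
\end{enumerate}
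The order in which the parameters are chosen matters. Put $\kappa=\eps/32$.

(a) By (\ref{eq:inclusion}), the function $b(t)=U_\theta(x(t))$ satisfies $|b|+|\dot b|\le B_0$, where $B_0$ depends only on $\MM$. Choose $\ell_0$ such that
\[
B_0/(\ell_0\chi_0)+2R\,e^{-\ell_0\chi_0\eps/3}\le\kappa .
\]

(b) By (\ref{eq:gM}) and compactness, there is $\kappa_1>0$ with the following property for $|x|\le1$, $\theta\in K$ and $|v|\le R$. If $|D_i-D_i^*|\le\kappa_1$ for $i=1,2$, then $\|g-\MM(\theta,x)\|\le\kappa$.

(c) For $\theta\in K$, consider any path with $|x|\le1$, $|\dot x|\le2$, $|v|\le R$ and $|\dot v|\le R+4\ell_0R$. Along all such paths, the functions (\ref{eq:Dstar}) obey a common bound $|D_i^*|+|\dot D_i^*|\le B_1$. Choose $\ell_1$ such that
\[
B_1/(\ell_1\chi_0)+(2\ell_1+B_1)\,e^{-\ell_1\chi_0\eps/3}\le\kappa_1/3 .
\]

(d) Obtain $P_1$ from Lemma \ref{le:SW}, applied to $(|x|^2/\rho^2)I$ on $\{|x|\le1,\ \theta\in K,\ |v|\le R\}$ with accuracy $\kappa_1/(4\ell_1)$. This fixes the orders and coefficients of the first two stages, and hence a crude bound $|z|\le S$.

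(e) Obtain $P_2$ from Lemma \ref{le:SW}, applied to $g$ with these $S,K,R,B$ and accuracy $\kappa$. This fixes a crude bound $|v|\le R'$, where we may assume $R'\ge R$. Put $\rho_2=\max(\rho_1,8R'/\eps)$.

(f) Finally, put $\delta=1/L$ and take $L$ large.

\subsection{The limit of large gain}

First let $1\le\rho\le\rho_2$. Below, $o(1)$ refers to $L\to\infty$ and is uniform in these $\theta$, in the initial state and in the stated range of times.

{\it The blocks.} For $t\ge t_1$, the quantities $x,\bar x,\bar\phi,v$ and each $r_k$ are bounded together with their time derivatives, uniformly in $L$. This follows from the crude bounds and (\ref{eq:y}). Also, $\chi$ has a positive lower bound independent of $L$, since $|v|\le R'$ and $\rho\le\rho_2$.

Suppose that there are $n$ units of gain $L$. We claim that from time $t_1+jL^{-1/2}/n$ on, the output of the $j$-th of them equals its exact value up to $o(1)$. Here the exact value is the polynomial in $x,\bar x,\bar\phi,r$ obtained by performing all operations of gain $L$ exactly. If the claim holds for the earlier units, then (\ref{eq:y}) has the form required in (\ref{eq:track}), with this polynomial as $b$ and with $e=o(1)$. This proves the claim by induction. Hence, for $t\ge t_2=t_1+L^{-1/2}$,
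\begin{equation}
\widetilde\phi=P_1(\omega(x,r))x+o(1),\qquad \widetilde U=P_2(\omega(z,r))x+o(1).
\label{eq:blocks}
\end{equation}

{\it A better bound on $v$.} The last assertion of Lemma \ref{le:SW} gives $|\widetilde U|\le B+\kappa+o(1)$, even when $|v|>R$ or $\theta\notin K$. By (\ref{eq:y}), $d|v|/dt\le-|v|$ whenever $|v|\ge R$. Thus, from some time $t_3\le t_2+\log R'$ on,
\begin{equation}
|v|\le R,\qquad|\dot v|\le R+4\ell_0R .
\label{eq:vbound}
\end{equation}
For a cue, $v,\bar x,\bar\phi$ start at zero and have bounded derivatives, so they are $o(1)$ at time $t_2$. In that case we take $t_3=t_2\le\eps/3$.

{\it The second stage.} Now let $\theta\in K$ and $t\ge t_3$, and put $\widehat D=\ell_1(\phi-\bar\phi)$. By (d) and (\ref{eq:blocks}), $|\widehat D-D_2|\le\kappa_1/4+o(1)$. Equations (\ref{eq:y}), (\ref{eq:x}) and (\ref{eq:Dstar}) give
\[
\frac{d\widehat D}{dt}=-\widehat D+\ell_1(\dot\phi+\phi)-\ell_1\chi\,[D_2+o(1)]
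=-\widehat D+\ell_1\chi\,[D_2^*-\widehat D+e],
\]
where $|e|\le\kappa_1/3$ for large $L$. For a cue, $|\widehat D(t_3)|\le2\ell_1$. Then (\ref{eq:track}), (\ref{eq:vbound}) and (c) show that $|D_2-D_2^*|\le\kappa_1$ from time $t_4=t_3+\eps/3$ on. For a general initial state, $\widehat D(t_3)$ is controlled by the crude bounds. The same inequality then holds from a later time $t_4$, bounded independently of the state and of $\theta$. Replacing both $\phi$ and $\widetilde\phi$ by $x$ gives $|D_1-D_1^*|\le\kappa_1$ in the same way.

{\it The last stage.} For $\theta\in K$ and $t\ge t_4$, (b), (e) and (\ref{eq:blocks}) give $|\widetilde U-U_\theta(x)|\le2\kappa+o(1)$. By (\ref{eq:track}) and (a), we have $|v-U_\theta(x)|\le4\kappa$ for $t\ge t_4+\eps/3$. Therefore
\begin{equation}
|F_\theta(v)-F_\theta(U_\theta(x))|\le\eps/4 .
\label{eq:final}
\end{equation}
For a cue, this holds for all $t\ge\eps$.

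{\it Large noise.} For $\rho>\rho_1$ we have $U_\theta=0$ and $|F_\theta(v)|\le2|v|/\rho$. So (\ref{eq:final}) follows from (\ref{eq:vbound}) if $\rho\le\rho_2$, and from the crude bound $|v|\le R'$ if $\rho>\rho_2$.

Combining (\ref{eq:x}), (\ref{eq:target}) and (\ref{eq:final}) proves (\ref{eq:attain}) for large $L$. The claim about the auxiliary overlaps follows from (\ref{eq:aux}), after increasing $t_0$. This completes the proof of Theorem \ref{th:main}.

\section{Cyclic recall under thermal and quantum noise}

\subsection{The best overlap and prescribed phase diagrams}

We take $d=2$ and write $x=m_1+im_2$. The four stored states in (\ref{eq:cycle}) are the cues $x=1,i,-1,-i$. We say that a solution {\it runs forwards with step $\tau$ and overlap $q$} if there are times $s_0<s_1<\cdots$ such that
\[
s_{j+1}-s_j\le\tau,\qquad {\rm Re}\,(i^{-j}x(s_j))\ge q\qquad(j\ge0).
\]
It {\it runs backwards} if the same holds for the complex conjugate of $x$. Exact periodicity is not required. Put
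\[
q^*(\tau)=\frac{1-e^{-\tau}}{1+e^{-2\tau}} .
\]

\begin{theorem}\label{th:cycle}
{\rm (i)} For any $p\ge2$, $A$ and $\theta\in Q$, a solution which runs forwards or backwards with step $\tau$ and overlap $q$ has $q\le q^*(\tau)$.

{\rm (ii)} Let $\eps>0$, and let $K_1,\dots,K_n\subset Q$ be disjoint compact sets. Assign to each $K_a$ one of the following behaviours: running forwards with a chosen step $\tau_a>0$ and overlap $q^*(\tau_a)-\eps$; running backwards in the same way; keeping $|x(t)-x(0)|\le\eps$ for all $t$; or having $\limsup_{t\to\infty}|x(t)|\le\eps$. Then there is one finite matrix $A$ such that, for each $a$ and each $\theta\in K_a$, the solutions from all four stored states have the behaviour assigned to $K_a$.
\end{theorem}

\begin{proof}
By reflection it suffices to treat the forward direction. Let $\lambda=e^{-\tau}$.

(i) By (\ref{eq:inclusion}), $x(s_{j+1})$ is a convex combination of $x(s_j)$, with weight at least $\lambda$, and a point of $Z_2$. The set $Z_2$ is convex, contains $x(s_j)$ and is invariant under multiplication by $i$. Hence $w_j=i^{-j}x(s_j)$ satisfies
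\[
w_{j+1}+i\lambda w_j\in(1-\lambda)Z_2 .
\]
A limit point $w$ of the averages of the $w_j$ therefore obeys $(1+i\lambda)w=(1-\lambda)\zeta$ for some $\zeta\in Z_2$. It follows that
\[
q\le{\rm Re}\,w=\frac{1-\lambda}{1+\lambda^2}\,({\rm Re}\,\zeta+\lambda\,{\rm Im}\,\zeta)\le q^*(\tau).
\]

(ii) For each behaviour we give a continuous odd map $G:Z_2\to Z_2$ which forces it whenever (\ref{eq:attain}) holds with a small enough accuracy $\eps'$.

For forgetting, take $G=0$. For holding, use the coordinates $X=m_1+m_2$ and $Y=m_2-m_1$, in which $Z_2=[-1,1]^2$. Let $G$ double each coordinate and truncate it to $[-1,1]$. Near each stored state, $G$ is then constant and equal to that state.

For running forwards, let $w^*=(1-\lambda)/(1+i\lambda)$, so that ${\rm Re}\,w^*=q^*(\tau)$. The equation $\gamma'+\gamma=i^j$ on $((j-1)\tau,j\tau)$ has a periodic solution with $\gamma(j\tau)=i^jw^*$. It traverses the square with these vertices counterclockwise, and $\det(\gamma,\gamma')$ is bounded below by a positive constant. Mollifying it in time gives an arbitrarily close smooth curve, again called $\gamma$, with
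\[
\gamma(s+\tau)=i\gamma(s),\qquad \gamma\in Z_2,\qquad\gamma+\gamma'\in Z_2,\qquad\det(\gamma,\gamma')>0 .
\]
Every $x\ne0$ is uniquely of the form $b\gamma(s)$, with $b>0$ and $s$ taken modulo $4\tau$. Define $G(0)=0$ and
\[
G(b\gamma)=b(\gamma+\gamma')+b(1-b)\gamma\quad(b\le1),\qquad G(b\gamma)=\gamma+\gamma'\quad(b\ge1).
\]
This map is continuous and odd. It takes values in $Z_2$, because $b+b(1-b)\le1$. While $b\ge1/2$, inequality (\ref{eq:attain}) gives
\[
\dot b=\min(b,1)(1-b)+O(\eps'),\qquad\dot s=\min(1,1/b)+O(\eps').
\]
The stored states have $b\ge1$, and $x$ moves by at most $2\eps'$ before time $\eps'$. Thus $b$ stays above $1/2$, and eventually both $b$ and $\dot s$ are $1+O(\eps')$. We take as $s_j$ the subsequent times at which $s$ passes the multiples of $\tau$, beginning with a multiple of $4\tau$. Choosing $\tau$ slightly below $\tau_a$, then a narrow mollifier, and then a small $\eps'$ gives the required step and overlap.

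Let $G^a$ be the map chosen for $K_a$. Take continuous functions $\pi_a:Q\to[0,1]$ with disjoint compact supports and $\pi_a=1$ on $K_a$. Choose $\eta$ so that every $K_a$ lies in $\Theta$. The law $G_\theta=\sum_a\pi_a(\theta)G^a$ satisfies (C1)--(C3), and Theorem \ref{th:main} supplies $A$.
\end{proof}

Part (i) implies that a step with overlap $q$ needs $\tau\ge\log(1/(1-q))$, however many patterns are added. Part (ii) shows that $q^*$ cannot be lowered. It also gives, for example, one network which runs through (\ref{eq:cycle}) with overlap $0.99$ for all $T\in[0.01,100]$ at $\Gamma=0$, and runs through it backwards with the same overlap for all $\Gamma\in[0.01,100]$ at $T=0$. In another network the cycle disappears and returns any prescribed number of times as $\Gamma$ increases.

\subsection{An example with only two patterns}

With one pattern the flow is scalar and cannot oscillate. With two patterns the two noises can already have different outcomes.

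\begin{theorem}\label{th:two}
Let $p=2$ and
\[
A=\begin{pmatrix}-5&-6\\10&9\end{pmatrix}.
\]
If $\Gamma=0$, then for every $T>0$ the solutions from the four stored states converge to fixed points. If $T=0$ and $1.92\le\Gamma<2$, then every non-zero solution converges to a periodic orbit which winds counterclockwise around the origin.
\end{theorem}

\begin{proof}
In the coordinates $X=m_1+m_2$ and $Y=m_2-m_1$, which preserve orientation, the flow on $[-1,1]^2$ is
\[
\dot X=-X+f_\theta(4X-Y),\qquad\dot Y=-Y+f_\theta(15X).
\]
Its divergence is $-2+4f_\theta'(4X-Y)$. The stored states have $X=\pm1$.

Let $\Gamma=0$. The fixed points correspond to the zeros in $[-1,1]$ of the non-zero analytic function $X-f_\theta(4X-f_\theta(15X))$, so they are finite in number. If $T>2$, the divergence is negative on the whole square. If $T\le2$, the rectangle $X\ge0.7$ is forward invariant, because $\dot X\ge-0.7+\tanh0.9>0$ on its left side. In this rectangle $h=4X-Y\ge1.8$. The inequality $\cosh^2s\ge2s$ gives $f_\theta'(h)\le1/(2h)$, so the divergence is again negative. The rectangle $X\le-0.7$ is symmetric. In each case, Bendixson's criterion excludes periodic orbits and loops of connecting orbits from the invariant region. The Poincar\'e--Bendixson theorem gives convergence to a fixed point.

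Let $T=0$ and $1.92\le\Gamma<2$. The eigenvalues at the origin are $-1+(2\pm i\sqrt{11})/\Gamma$, so the origin is repelling. Any other fixed point would have $0<|X|<1$ and
\[
4=\frac1{\sqrt{X^2+\Gamma^2/225}}+\frac\Gamma{\sqrt{1-X^2}} .
\]
H\"older's inequality would then give $(1+\Gamma^{2/3})^3\le16(1+\Gamma^2/225)<16.29$. However, $\Gamma^{2/3}>1.54$ and $2.54^3>16.38$. Hence the origin is the only fixed point. By the Poincar\'e--Bendixson theorem, every other solution tends to a periodic orbit surrounding it. The direction follows from $\dot X=-f_\theta(Y)$ on $X=0$.
\end{proof}

The thermal statement concerns the four stored states. It does not exclude periodic orbits which they fail to reach.

\section{Summary}

We characterized the uniformly continuous laws which Inoue's flow can approximate on finitely many observed overlaps, when $T+\Gamma$ is bounded away from zero. They are the odd laws which take values in the overlap polytope and vanish at infinite noise. The eventual collapse seen in the two-pattern example of \cite{Inoue} is therefore general. Neither the gradual shrinking of the cycle nor the similarity of the two noises extends to all asymmetric matrices, and the similarity already fails for two patterns. For the cycle (\ref{eq:cycle}), the best overlap at step $\tau$ is $q^*(\tau)$ at every non-zero noise level, in the sense of a supremum over networks.

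The general construction uses large connections and small auxiliary overlaps, so it relies on taking $N\to\infty$ first. It remains open how many patterns and neurons a given accuracy requires, and which laws are attainable uniformly down to $T=\Gamma=0$.

\end{document}
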